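# The proximal point method with individual costs to change: a characterization of Hilbert norms in infinite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the multiobjective proximal point method in an infinite dimensional real Banach space, when each objective is regularized by the square of its own equivalent, possibly asymmetric, norm. The proximal parameters are bounded and the weights are bounded away from zero. We prove that the method converges weakly on all continuous convex problems satisfying the usual completeness assumption if and only if these norms are multiples of one inner product norm. In every other case, there are convex Lipschitz objectives with a common minimizer for which the method has an unbounded run. There are also coercive ones with a run whose cluster set is an affine copy of any prescribed compact connected subset of a Euclidean space. Every step of these runs is worthwhile for every agent. With one objective, the weak convergence theorem of Martinet and Rockafellar therefore fails for every infinite dimensional Banach norm that does not come from an inner product.

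**Keywords** Proximal method · multiobjective optimization · asymmetric norm · worthwhile change · compromise problem · Hilbert space

## 1 Introduction

We consider the minimization of a vector function $F=(f_1,\dots,f_m):X\to\mathbb R^m$ over a closed convex subset $\mathcal D$ of a real Banach space $X$. Put $\mathcal I:=\{1,\dots,m\}$. For $y,z\in\mathbb R^m$, we write $y\preceq z$ if $y_i\le z_i$ for all $i\in\mathcal I$, and $y\prec z$ if all these inequalities are strict.

In a Hilbert space, the proximal point method of Martinet [18] and Rockafellar [22] converges weakly for every convex continuous function that has a minimizer. Bonnel et al. [8] extended this theorem to vector optimization. Their next iterate is a weakly Pareto point of

$$F(x)+\frac{\lambda_k}{2}\|x-x^k\|^2\varepsilon^k\quad\text{on}\quad\Omega_k:=\{x\in\mathcal D: F(x)\preceq F(x^k)\}.\tag{1}$$

Bento, Cruz Neto, López, Soubeyran and Souza [4] treated locally Lipschitz and quasiconvex objectives in $\mathbb R^n$. That analysis was pursued in Hilbert spaces in [3].

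In [4], the iteration describes a group of agents looking for a compromise solution, and the regularization is their resistance to change. In (1), all agents measure a change in the same symmetric way. The last section of [4] proposes a vector of individual resistances and asymmetric costs, and expects the resulting worthwhile group dynamic to converge. This raises a basic question: for which costs does the convergence theorem remain true?

We recall the closest earlier work. Proximal methods with quasi-distances are studied in [6,19] and, for several objectives, in [21]. In Hilbert spaces, the metric may vary under a summability condition on its increase [11]. In Banach spaces, convergence theorems have been obtained by changing the method, for instance by using a Bregman distance [10] or adding a projection [20].

On the negative side, Baillon [2] and Güler [15] showed that strong convergence can fail in Hilbert spaces, but their trajectories converge weakly. Bolte and Pauwels [7] gave planar convex examples of nonconvergence for other methods, including mirror descent with a Legendre function on a square. We are not aware of an earlier converse to the weak convergence theorem, even for one objective.

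The purpose of this paper is to prove such a converse. We replace the $i$th regularization term in (1) by $\frac{\lambda_k}{2}\varepsilon_i^kq_i(x-x^k)^2$, where $q_i$ is an equivalent, possibly asymmetric, norm. We assume that $X$ is infinite dimensional, that $\{\lambda_k\}$ is bounded, and that the weights are bounded away from zero. Our main result, Theorem 5, says:

> *The method converges weakly on all continuous convex problems satisfying the completeness assumption if and only if $q_1,\dots,q_m$ are multiples of one inner product norm.*

The "if" part is essentially the theorem of [8], and the "only if" part is the contribution of this paper. It requires no smoothness, strict convexity or reflexivity.

The failure is severe (Theorem 4). A run can be unbounded although all agents share a minimizer. A run can also be relatively compact and cluster exactly on an affine copy of any prescribed compact connected subset of a Euclidean space. Both happen for two Hilbert norms whose squares differ by an arbitrarily small term of rank one. Both also happen for the scalar proximal point method in $\ell^p$ and $L^p[0,1]$, $p\ne2$.

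The paper is organized as follows. Section 2 contains the definitions and two geometric results on costs. Section 3 presents the method and shows how to turn suitable polygonal lines into its runs. Section 4 contains the convergence analysis, and Section 5 discusses the scope of the results.

## 2 Multiobjective optimization and costs to change

A point $x^*\in\Omega$ is a *weakly Pareto point* of $F$ in $\Omega$ if no $x\in\Omega$ satisfies $F(x)\prec F(x^*)$. The set of these points is denoted by $\operatorname{argmin}_w\{F(x):x\in\Omega\}$. We call $F$ convex, Lipschitz or coercive when all its components are. Cluster points refer to the norm topology unless stated otherwise.

A *cost* on a normed space is a sublinear function $q$ such that, for some $\beta\ge1$,

$$\beta^{-1}\|d\|\le q(d)\le\beta\|d\|\quad\text{for all }d.\tag{2}$$

We do not require $q(-d)=q(d)$. Throughout the paper, $X$ is an infinite dimensional real Banach space and $q_1,\dots,q_m$ are costs on $X$ satisfying (2) with the same $\beta$. The family is *Hilbertian* if $q_i=c_i|\cdot|$ for some inner product norm $|\cdot|$ and numbers $c_i>0$.

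The subdifferential of a cost is the nonempty set

$$\partial q(d)=\{\varphi\in X^*:\varphi\le q,\ \varphi(d)=q(d)\}.$$

Its elements have norm at most $\beta$, and $\partial q(sd)=\partial q(d)$ for $s>0$.

**Lemma 1** *Let $q$ be a cost on $X$ and let $Y$ be a finite dimensional subspace.*

(i) *For $d\in Y$, every element of $\partial(q|_Y)(d)$ extends to an element of $\partial q(d)$.*

(ii) *If $e$ maximizes $g\in Y^*\setminus\{0\}$ on $\{y\in Y:q(y)\le1\}$, then some $\varphi\in\partial q(e)$ restricts on $Y$ to a positive multiple of $g$.*

(iii) *If $d$ minimizes $q$ on $d+Y$, then some $\varphi\in\partial q(d)$ vanishes on $Y$.*

*Proof* Item (i) is the Hahn–Banach theorem. For (ii), apply (i) to $g/g(e)$. For (iii), take a subgradient at $d$ of the continuous sublinear function $x\mapsto\min_{y\in Y}q(x+y)$. □

We use two classical theorems.

**Theorem 1** (Kakutani [16]) *If every two-dimensional subspace of a three-dimensional real normed space is the range of a linear projection of norm one, then the norm comes from an inner product.*

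Call a finite dimensional subspace $W\subset X$ *round* if it carries an inner product norm with $\|w\|\le|w|_W\le2\|w\|$ for all $w\in W$.

**Theorem 2** (Dvoretzky [14]) *Every infinite dimensional Banach space contains round subspaces of every finite dimension.*

The next result is the only place where we use the failure of Hilbert geometry. It gives a closed polygon all of whose sides become cheaper when the same vector is added to them.

**Proposition 1** *If $q_1,\dots,q_m$ is not Hilbertian, there are a three-dimensional subspace $V_0$, vectors $t,a_1,\dots,a_p\in V_0$ with $2\le p\le4$, and indices $i_1,\dots,i_p\in\mathcal I$ such that*

$$a_1+\dots+a_p=0,\qquad q_{i_j}(a_j+t)<q_{i_j}(a_j),\quad j=1,\dots,p.\tag{3}$$

*Proof* If the family were Hilbertian on every three-dimensional subspace, then $q_1$ would be a norm satisfying the parallelogram law and each $q_i/q_1$ would be constant. Hence it is not Hilbertian on some three-dimensional $V_0$. Suppose that (3) has no solution in $V_0$.

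For $t\in V_0\setminus\{0\}$, define

$$U(t):=\{a\in V_0: q_i(a+st)<q_i(a)\text{ for some }i\in\mathcal I\text{ and }s>0\}.$$

This is an open cone containing $-t$ but not $0$. By convexity, the defining inequality persists when $s>0$ is decreased. If $0\in\operatorname{conv}U(t)$, Carathéodory's theorem would therefore give (3) with a small multiple of $t$. So there is a linear functional $L_t$ that is negative on $U(t)$, and we normalize it by $L_t(t)=1$.

The function $q_1|_{V_0}$ is differentiable, with nonzero derivative, almost everywhere. By Fubini's theorem, for almost every $t$ this derivative is nonzero in the direction $t$ at almost every point. For such $t$, the set $U(t)\cup U(-t)$ has full measure. It is contained in $\{L_t<0\}\cup\{L_{-t}<0\}$, so $L_{-t}$ is a negative multiple of $L_t$. Thus $\ker L_t$ meets neither $U(t)$ nor $U(-t)$. The projection $P_ta:=a-L_t(a)t$ consequently satisfies

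$$q_i(P_ta)\le q_i(a),\qquad a\in V_0,\ i\in\mathcal I.\tag{4}$$

These projections are uniformly bounded. Passing to limits, we obtain for every $t\ne0$ a projection $P_t$ with kernel $\mathbb Rt$ satisfying (4).

Each $P_t$ has norm one for $|a|:=q_1(a)+q_1(-a)$. Its adjoint projects $V_0^*$ onto the annihilator of $t$, and every plane of $V_0^*$ arises in this way. By Theorem 1, the dual norm, and hence $|\cdot|$, is Euclidean. The $P_t$ are then the orthogonal projections onto planes.

Let $a,a'$ be unit vectors for $|\cdot|$ at angle $\theta$. For large $n$, a product of $n$ such projections takes $a$ to $\cos^n(\theta/n)\,a'$. Letting $n\to\infty$ in (4) gives $q_i(a')\le q_i(a)$. So every $q_i$ is a multiple of $|\cdot|$ on $V_0$, a contradiction. □

We next describe the costs in directions far from a given finite dimensional subspace $V$. The device is a variant of the types of Krivine and Maurey [17].

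Fix a bounded projection $P$ of $X$ onto $V$, and give $\widehat V:=V\times\mathbb R$ the norm $\|v\|+|\delta|$. We identify $V$ with $V\times\{0\}$ and write $\pi(v,\delta):=v$. For a unit vector $w\in\ker P$, put $q_i^w(v,\delta):=q_i(v+\delta w)$. With $\gamma:=1/(\beta(1+2\|P\|))$, we have

$$\gamma(\|v\|+|\delta|)\le q_i^w(v,\delta)\le\beta(\|v\|+|\delta|).\tag{5}$$

Let $\mathcal Q$ be the set of $m$-tuples of sublinear functions on $\widehat V$ obeying these bounds, with the uniform distance on the unit ball. It is compact by the Arzelà–Ascoli theorem.

**Proposition 2** *There is $Q=(Q_1,\dots,Q_m)\in\mathcal Q$ with the following property. For every $\theta>0$, $N\in\mathbb N$ and closed subspace $Z\subset X$ of finite codimension, there is a round subspace $W\subset Z\cap\ker P$ such that each subspace of codimension at most $N$ in $W$ contains a vector $w$ with*

$$\|w\|=1,\qquad\operatorname{dist}(q^w,Q)<\theta.$$

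*Moreover, $Q_i(v,0)=q_i(v)\le Q_i(v,\delta)$ for all $i,v,\delta$.*

*Proof* Suppose that the property fails at every $Q\in\mathcal Q$, for some triple $(\theta_Q,N_Q,Z_Q)$. Cover $\mathcal Q$ by finitely many open balls with centers $Q^l$ and radii $\theta_{Q^l}$. By Theorem 2, there is a round $W\subset\ker P\cap\bigcap_lZ_{Q^l}$ with $\dim W>\sum_lN_{Q^l}$.

For each $l$, some subspace of codimension at most $N_{Q^l}$ in $W$ contains no unit vector $w$ with $q^w$ in the $l$th ball. These subspaces have a unit vector in common, which contradicts the covering.

The equality $Q_i(v,0)=q_i(v)$ passes to the limit from $q_i^w$. For the inequality, take $\xi\in\partial q_i(v)$ and $Z=\ker\xi$. Then $q_i^w(v,\delta)\ge\xi(v+\delta w)=q_i(v)$, and we let $\theta\to0$. □

We call $Q_1,\dots,Q_m$ *limit costs* over $V$. To return from them to the actual costs, we use an elementary case of Attouch's theorem [1].

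**Lemma 2** *Let $g^l,g$ be costs on $\widehat V$, with $g^l\to g$ uniformly on the unit ball. If $\varphi\in\partial g(d)$, there are $d^l\to d$ and $\varphi^l\to\varphi$ with $\varphi^l\in\partial g^l(d^l)$.*

*Proof* Fix a Euclidean norm on $\widehat V$ and write $|g^l-g|\le\theta_l|\cdot|$ with $\theta_l\to0$. Let $d^l$ minimize $g^l-\varphi+\frac12|\cdot-d|^2$. Comparison with $d$ gives $\frac12|d^l-d|^2\le\theta_l(|d|+|d^l|)$, so $d^l\to d$. Take $\varphi^l:=\varphi-\langle d^l-d,\cdot\rangle$. □

## 3 The proximal point method

### 3.1 Compromise problem

In the model of [4], $f_i(x)\ge0$ is the gap between the best possible payoff of agent $i$ and its payoff at the collective decision $x$. A compromise solution minimizes a norm of $F(x)$. Here agent $i$ measures a change from $x$ to $y$ by $q_i(y-x)$, and the resistance of the group in period $k$ is

$$R_k(d):=\frac{\lambda_k}{2}\big(\varepsilon_1^kq_1(d)^2,\dots,\varepsilon_m^kq_m(d)^2\big).$$

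The change from $x^k$ to $x$ is *worthwhile* if $R_k(x-x^k)\preceq F(x^k)-F(x)$.

In our examples, all $f_i$ vanish at a common point. The compromise solutions are then the points where every agent is fully satisfied. The divergence is therefore not caused by any incompatibility among the goals.

### 3.2 The algorithm

From now on, $\{\lambda_k\}$ and $\{\varepsilon^k\}$ are arbitrary fixed sequences such that

$$0<\lambda_k\le\bar\lambda,\qquad 0<\underline\varepsilon\le\varepsilon_i^k\le1,\qquad k\ge0,\ i\in\mathcal I.\tag{6}$$

**Algorithm 1**

*Initialization:* Choose $x^0\in\mathcal D$.

*Iterative step:* With $\Omega_k$ as in (1), take

$$x^{k+1}\in\operatorname{argmin}_w\{F(x)+R_k(x-x^k):x\in\Omega_k\}.$$

A *run* is an infinite sequence satisfying this relation. Remaining at a weakly Pareto point of $F$ is an allowed choice, so we need no separate stopping rule.

A natural choice of step, related to the max-scalarization of [5], maximizes the smallest net gain:

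$$x^{k+1}\in\operatorname*{argmin}_{x\in\mathcal D}\ \max_{i\in\mathcal I}G_i^k(x),\qquad G^k(x):=F(x)-F(x^k)+R_k(x-x^k).\tag{7}$$

Since $G^k(x^k)=0$, such a step is worthwhile and lies in $\Omega_k$. It is also weakly Pareto for the subproblem. A sequence satisfying (7) is called an *egalitarian run*. If all $q_i^2$ are strictly convex and $F$ is convex, there is at most one egalitarian run from $x^0$. For $m=1$, (7) is the scalar proximal point method.

We will build runs from polygonal lines. A *move* is a pair $(d,\varphi)$ with $d\ne0$ and $\varphi\in\partial q_i(d)$ for some $i$. We call $d$ its *step* and $\varphi$ its *functional*. Note that $\varphi(d)>0$. A sequence of moves $(d_j,\varphi_j)$ has *vertices* $y_0:=0$ and $y_j:=d_1+\dots+d_j$. It is a *chain* if

$$\varphi_j(y_k-y_j)>0\qquad\text{whenever }1\le j<k.$$

For a Euclidean cost, this is a strict form of the half-space condition behind self-contracted curves [12]. We use the same terminology for limit costs on $\widehat V$.

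The next proof fits a convex function to prescribed points and normals by letting the slopes decrease quickly. This is a known device; see [7] and the references there.

**Proposition 3** *Let $(d_j,\varphi_j)_{j\ge1}$ be moves in $X$ such that*

$$\mu_j:=\inf_{k>j}\varphi_j(y_k-y_j)>0\qquad\text{for every }j.\tag{8}$$

*Assume that $\{y_j\}$ has a cluster point, and let $S$ be the closed convex hull of its cluster points. Then there are a convex Lipschitz $F\succeq0$ vanishing on $S$ and an egalitarian run for $\mathcal D=X$ that follows the segments $[y_{j-1},y_j]$ in order and visits every vertex. This run satisfies $0\prec F(x^k)\to0$.*

*If $\operatorname{dist}(y_j,S)\to0$ and $S$ is bounded, each $f_i$ can be taken coercive and positive outside $S$.*

*Proof* Let $i(j)$ be an index with $\varphi_j\in\partial q_{i(j)}(d_j)$, and put $\ell_j:=\varphi_j(d_j)=q_{i(j)}(d_j)$.

**Step 1 (Interpolation)** Set $D_j:=\max_{k<j}\|y_j-y_k\|$ and

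$$\kappa_j:=\min\Big\{1,\ \frac{\ell_j}{2\ell_{j+1}},\ \frac{\mu_j}{2\ell_{j+1}},\ \frac{\ell_j}{\beta D_{j+1}}\Big\}.$$

Consider any positive slopes with $\sigma_{j+1}\le\kappa_j\sigma_j$, and define

$$H_j:=\sum_{l>j}\sigma_l\ell_l,\qquad A_j(x):=H_j-\sigma_j\varphi_j(x-y_j).$$

For $j\ge1$, we have $H_j\le2\sigma_{j+1}\ell_{j+1}\le\sigma_j\mu_j$. Hence $A_j\le0$ at every $y_k$ with $k>j$, and therefore on $S$. Also $A_j(y_j)=H_j$ and $A_j(y_{j-1})=H_{j-1}$. For $k\le j-2$,

$$A_j(y_k)\le H_j+\beta\sigma_jD_j\le H_j+\sigma_{j-1}\ell_{j-1}\le H_k.$$

Thus $f:=\sup\{0,A_1,A_2,\dots\}$ is convex and $\beta\sigma_1$-Lipschitz, vanishes on $S$, and satisfies $f(y_k)=H_k$. By convexity,

$$f\ge A_j\ \text{ on }X,\qquad f=A_j\ \text{ on }[y_{j-1},y_j].\tag{9}$$

Under the additional assumptions, put $r_j:=\sup_{k\ge j}\operatorname{dist}(y_k,S)$ and include in the supremum the convex functions

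$$B_j(x):=\frac{H_j}{1+r_0}\big(\operatorname{dist}(x,S)-r_j\big).$$

They are uniformly Lipschitz, nonpositive on $S$, and satisfy $B_j(y_k)\le H_k$ for all $k$. So (9) is preserved. Since $r_j\to0$ and $S$ is bounded, $f$ becomes positive outside $S$ and coercive.

**Step 2 (Subdivision)** We choose integers $0=k_0<k_1<\cdots$. For $k_{j-1}\le k<k_j$, put

$$\alpha_k:=\frac1{\lambda_k\varepsilon^k_{i(j)}},\qquad s_j:=\frac{\ell_j}{\sum_{l=k_{j-1}}^{k_j-1}\alpha_l},\qquad x^{k+1}:=x^k+\frac{s_j\alpha_k}{\ell_j}d_j,$$

starting from $x^0=0$. Then $x^{k_j}=y_j$.

Let $\Gamma:=\beta^4/\underline\varepsilon\ge1$. Since $\alpha_k\ge1/\bar\lambda$, we can choose the $k_j$ successively so that $\Gamma s_{j+1}\le\kappa_js_j$. Define $f_i$ by Step 1, with slope $\sigma_j=s_j$ when $i=i(j)$ and $\sigma_j=\Gamma s_j$ otherwise. By (9), $0\prec F(x^k)\to0$.

**Step 3 (Verification of the rule)** Fix $k_{j-1}\le k<k_j$. For $i=i(j)$, $x\in X$ and $r:=q_i(x-x^k)$, (9) gives

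$$G_i^k(x)\ge-s_jr+\frac{r^2}{2\alpha_k}\ge-\frac{s_j^2\alpha_k}{2},$$

with equality throughout at $x^{k+1}$. For $i\ne i(j)$, we have $q_i\le\beta^2q_{i(j)}$ and $\lambda_k\varepsilon_i^k\le1/(\underline\varepsilon\alpha_k)$. Hence

$$G_i^k(x^{k+1})\le-\Gamma s_j^2\alpha_k+\frac{\Gamma s_j^2\alpha_k}{2}\le-\frac{s_j^2\alpha_k}{2}.$$

Therefore $x^{k+1}$ minimizes $\max_iG_i^k$ on $X$. □

## 4 Convergence Analysis

For a run of Algorithm 1, let

$$E:=\{x\in\mathcal D:F(x)\preceq F(x^k)\text{ for all }k\}.$$

The completeness assumption of [4,8] serves to guarantee $E\ne\emptyset$, and we use it in this form. It holds for every run when the $f_i$ have a common minimizer on $\mathcal D$.

### 4.1 Hilbertian case

The following result is essentially due to Bonnel et al. [8]. We include a short proof.

**Theorem 3** *Let $q_i=c_i|\cdot|$ be a Hilbertian family and let $F$ be convex and continuous. Every run with $E\ne\emptyset$ satisfies $|x^{k+1}-z|\le|x^k-z|$ for all $z\in E$, and converges weakly to a weakly Pareto point of $F$ in $\mathcal D$.*

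*Proof* A point of $\Omega_{k+1}$ strictly closer to $x^k$ than $x^{k+1}$ would be strictly better in every component of the subproblem. So $x^{k+1}$ is the projection of $x^k$ onto the closed convex set $\Omega_{k+1}$, and

$$|x^{k+1}-z|^2+|x^{k+1}-x^k|^2\le|x^k-z|^2,\qquad z\in E.$$

Weak cluster points belong to every $\Omega_k$, hence to $E$. By Opial's lemma, $x^k$ converges weakly to some $\hat x\in E$. Moreover, $x^{k+1}-x^k\to0$.

Suppose that $z\in\mathcal D$ satisfies $f_i(z)\le f_i(\hat x)-\kappa$ for all $i$, with $\kappa>0$. The segment $[x^{k+1},z]$ lies in $\Omega_k$. The directional derivative of $G_i^k$ at $x^{k+1}$ along $z-x^{k+1}$ is at most

$$-\kappa+\bar\lambda c_i^2|x^{k+1}-x^k|\,|z-x^{k+1}|.$$

For large $k$, this is negative for all $i$, contradicting the choice of $x^{k+1}$. □

### 4.2 Non-Hilbertian case

In this subsection the family is not Hilbertian, and $V_0$ is given by Proposition 1.

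Informally, the construction repeats a small closed polygon $N$ times, with a slight drift at each turn. Each turn is opened into a chain by motion along an auxiliary direction, much as a circle is opened into a self-expanded helix in [13]. Using a new orthogonal direction at every turn makes the total auxiliary motion of order $N^{1/2}$, while the total drift is of order $N^{3/4}$. After rescaling, only the drift remains.

We first construct one turn for the limit costs.

**Lemma 3** *Let $V\supset V_0$ be finite dimensional, and let $Q_1,\dots,Q_m$ be limit costs over $V$. There are $b\in V$ and a chain $(d_j,\varphi_j)_{j=1}^n$ in $\widehat V$, with $n\ge2$, whose vertices $y_j$ and projections $v_j:=\pi y_j$ have the following properties.*

(B1) *$v_n=0$, and $\varphi_j(y_n-y_j+v_k)>0$ for $1\le j<n$ and $0\le k\le n$.*

(B2) *Each $\varphi_j$ either vanishes on $V$ or satisfies $\varphi_j(b)>0$. In the second case we call it active. At most four functionals are active, and $\varphi_1$ is one of them.*

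(B3) *The chain contains a move $(d_*,\varphi_*)$ with $\varphi_*$ active such that $\varphi_n(d_*)>0$, and $\varphi_n(v_k)\ge0$ and $\varphi_*(v_k)\ge0$ for all $k$.*

(B4) *For $x\in V$, there are moves $(d^x,\varphi^x)$ with $\pi d^x=\pi d_1+x$ that tend to $(d_1,\varphi_1)$ as $x\to0$.*

*Proof* Put $g(v):=Q_1(v,1)$. Recall that a finite convex function on $V$ is differentiable almost everywhere. At a point of differentiability, subgradients at nearby points converge to the derivative.

**Case 1 (The origin does not minimize $g$)** Choose $b$ with $g(-b)<g(0)$. For $\zeta\in\partial g(v)$,

$$\zeta(b)\ge g(v)-g(-b)-\beta\|v\|.$$

So there is $c>0$ such that $\zeta(b)\ge c$ for all subgradients at points near $0$. Choose a point $a=sb'$ of differentiability of $g$, with $s>0$ small and $\|b'-b\|<c/(2\beta)$. Take

$$d_1:=(a,1),\qquad d_2:=(-a,1),\qquad\varphi_j\in\partial Q_1(d_j).$$

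The restrictions of $\varphi_1,\varphi_2$ to $V$ are subgradients of $g$ at $a,-a$. Both functionals are thus active, and $\varphi_2(a)>0$. Since $v_k\in\{0,a\}$, for small $s$ we have

$$\varphi_1(d_2+v_k)\ge\varphi_1(d_1)-2\beta\|a\|\ge\gamma-2\beta\|a\|>0.$$

This proves the chain property, (B1) and (B2). Property (B3) holds with the second move.

For (B4), take $d^x=(a+x,1)$ and any $\varphi^x\in\partial Q_1(d^x)$. Its restriction to $V$ tends to $g'(a)$, and its remaining coordinate is determined by $\varphi^x(d^x)=g(a+x)$.

**Case 2 (The origin minimizes $g$)** In this case $\omega(v,\delta):=g(0)\delta$ belongs to $\partial Q_1(0,1)$. Take the data of (3), and put $b:=-t$. For $\eta>0$, define convex functions on $V$ by

$$h_i(v):=\min_{\delta>0}\Big\{Q_i(v,\delta)+\frac\eta\delta\Big\}.$$

The minimizer $\delta_i(v)$ is unique and stays in a compact subset of $(0,\infty)$ for bounded $v$. It is therefore continuous in $v$.

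If $\zeta\in\partial h_i(v)$, the function $(v',\delta)\mapsto Q_i(v',\delta)+\eta/\delta-\zeta(v')$ is minimal at $(v,\delta_i(v))$. Hence

$$\big(\zeta,\ \eta/\delta_i(v)^2\big)\in\partial Q_i\big(v,\delta_i(v)\big).\tag{10}$$

Proposition 2 and (5) give $q_i\le h_i\le q_i+2\sqrt{\beta\eta}$ on $V$. Fix $\eta$ so small that $h_{i_j}(a_j+t)<h_{i_j}(a_j)$ for all $j$. Perturb the $a_j$ in $V$, preserving these inequalities and their zero sum, so that each $h_{i_j}$ is differentiable at $a_j$. Almost every sufficiently small perturbation of $(a_1,\dots,a_{p-1})$ does this.

Now (10) gives $p$ moves, with steps $(a_j,\delta_{i_j}(a_j))$. Their functionals are positive at $b$ and at $(0,1)$. Choose one of them as $(d_*,\varphi_*)$. Renumber them cyclically so that the closed polygon with sides $a_j$ starts at a vertex where $\varphi_*$ is least. After each of these moves, insert the move $((0,M),\omega)$. This gives $n=2p$ moves.

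All steps have a positive last coordinate, so the inequalities required of $\omega$ hold. Each other functional is tested, in the chain property and in (B1), on vectors with last coordinate at least $M$ and with $V$-component of norm at most $2\sum_j\|a_j\|$. These inequalities hold for large $M$.

Properties (B2) and (B3) follow from the construction. Finally, (10) at $v=a_1+x$ gives (B4). □

Let $C\subset X$ be compact with $0\in C$. A finite chain with last vertex $y_n$ is *$C$-safe* if its last functional vanishes on $C$ and

$$\varphi_j(y_n+z-y_j)>0\qquad\text{for all }j<n,\ z\in C.$$

This condition leaves room for later motion by any vector of $C$. The next result is the core of the proof.

**Proposition 4** *Every finite dimensional $V\supset V_0$ has a subspace $T$ of codimension at most four with the following property. Let $u\in T$ and $\rho>0$. Let $C\subset T$ be compact with $0\in C$, and let $\psi\in X^*$ vanish on $V$. Then there is a $C$-safe chain with steps in $\ker\psi$, all of whose vertices lie within $\rho$ of $[0,u]$, and whose last vertex lies within $\rho$ of $u$.*

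*Proof* We divide the proof into four steps.

**Step 1 (The subspace)** Take the chain of Lemma 3, and let $T$ be the common kernel in $V$ of its functionals. By (B2), $T$ has codimension at most four and $b\notin T$.

Replace $b$ by a minimizer of $q_1$ on $b+T$. This changes no value $\varphi_j(b)$. By Lemma 1(iii), there is $\chi\in\partial q_1(b)$ vanishing on $T$. Fix $\tau>0$ with $2\tau\|b\|<\rho/2$. For a large integer $N$, set

$$\Lambda:=N^{3/4},\qquad x:=N^{-1/4}(u+\tau b).$$

Every active functional $\varphi$ satisfies

$$\varphi(u+\tau b)>0,\qquad\varphi(\tau b+z)>0\quad\text{for all }z\in C.\tag{11}$$

By (B4), for large $N$ the functional $\varphi^x$ also satisfies (11), as well as the chain inequalities and (B1) for $j=1$.

**Step 2 (A model sequence)** For small $\sigma>0$, call the list

$$(d^x,\varphi^x),\ (d_2,\varphi_2),\ \dots,\ (d_n,\varphi_n),\ (\sigma d_*,\varphi_*)\tag{12}$$

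a *block*. In $V\times\mathbb R^N$, concatenate $N$ blocks. The $r$th block uses the $r$th coordinate of $\mathbb R^N$, and its functionals are extended by zero on the other coordinates. Finish with the step $\Lambda\tau b$.

The *targets* of a step are all later vertices, together with all points obtained by adding an element of $\Lambda C$ to the last vertex. We claim that each functional in each block is positive on the displacement from the end of its step to any target.

First set $\sigma=0$, and consider the $j$th step of a block, $j\le n$. Discard the coordinates of later blocks, on which its functional vanishes. Apart from the zero displacement across the extra step when $j=n$, the displacements to targets are

$$\begin{aligned}
&y_k-y_j, &&j<k\le n,\\
&y_n-y_j+v_k+lx, &&1\le k\le n,\ 1\le l<N,\\
&y_n-y_j+lx+\Lambda(\tau b+z),\qquad &&0\le l<N,\ z\in C.
\end{aligned}\tag{13}$$

For the extra step, the displacements are those in the last two lines with $j=n$.

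If $j<n$, positivity follows from the chain property, (B1) and (11), since inactive functionals vanish on $V$. For $\varphi_*$, and for $\varphi_n$ when it is active, positivity on the last two lines follows from (B3) and (11). By compactness, all these inequalities persist for some $\sigma\in(0,1/N]$.

Two cases remain: $\varphi_n$ tested at the end of the extra step, and an inactive $\varphi_n$ tested at any target. In both, the value is exactly $\sigma\varphi_n(d_*)>0$. This proves the claim.

**Step 3 (Transfer to $X$)** Keep $N$ and $\sigma$ fixed. Apply Proposition 2 with $Z=\ker\psi$, codimension bound $N(n+2)$ and a small $\theta>0$, obtaining a round subspace $W$.

We choose $w_1,\dots,w_N\in W$ and construct the blocks in $X$ successively. Take $w_r$ with $\|w_r\|=1$ and $\operatorname{dist}(q^{w_r},Q)<\theta$, orthogonal in $W$ to the previous vectors and annihilated by all functionals of the previous blocks. These are at most $N(n+2)$ linear conditions, so the choice is possible.

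By Lemma 2, the moves (12) can be approximated by moves for $q^{w_r}$, with errors tending to zero with $\theta$. Send their steps to $X$ by $(v,\delta)\mapsto v+\delta w_r$, and extend their functionals by Lemma 1(i). This defines the $r$th block. After the last block, append $(\Lambda\tau b,\chi)$.

The functionals of block $r$ vanish on $w_s$ for $s>r$, exactly as in the model. Their values on displacements to targets therefore tend uniformly to the model values as $\theta\to0$. For small $\theta$, we obtain a $\Lambda C$-safe chain. Its steps lie in $V+W\subset\ker\psi$. We also require the sum of the errors in the steps to be at most one.

**Step 4 (Location of the vertices)** Write a vertex as $v+\sum_rc_rw_r$ with $v\in V$. The $c_r$ are bounded independently of $N$, so

$$\Big\|\sum_rc_rw_r\Big\|\le2\Big(\sum_rc_r^2\Big)^{1/2}=O(N^{1/2}).$$

Since $Nx=\Lambda(u+\tau b)$ and $N\sigma\le1$, before the last step $v$ is within $O(1)$ of $[0,\Lambda(u+\tau b)]$. At the last vertex, $v=\Lambda(u+2\tau b)+O(1)$.

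Divide all steps by $\Lambda$. The resulting chain is $C$-safe, and the two distances in the statement are at most $2\tau\|b\|+O(N^{-1/4})$. This is less than $\rho$ for large $N$. □

To join these chains, we need short transitions.

**Lemma 4** *Let $V$ be finite dimensional, let $C\subset V$ be compact with $0\in C$, and let $\mathcal B$ be a $C$-safe chain.*

(i) *By appending steps of arbitrarily small total norm, we can extend $\mathcal B$ to a $C$-safe chain whose last functional vanishes on $V$.*

(ii) *Let $(d,\psi)$ be a move such that $\psi$ vanishes on $C$ and on the steps of $\mathcal B$. There is a move with an arbitrarily short step whose insertion between $(d,\psi)$ and $\mathcal B$ gives a $C$-safe chain.*

*Proof* (i) Let $(d,\varphi)$ be the last move of $\mathcal B$. Choose a finite dimensional $Y$ properly containing $V+\mathbb Rd$, and a nonzero $g\in Y^*$ vanishing on $V+\mathbb Rd$. Then $g$ and $\varphi|_Y$ are linearly independent. Put

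$$g_l:=(1-l/L)\,\varphi|_Y+(l/L)\,g,\qquad0\le l\le L,$$

and let $e_l$ maximize $g_l$ on $\{y\in Y:q_1(y)\le1\}$.

The numbers $g_l(e_l)$ have a positive lower bound independent of $l$ and $L$. So $g_{l-1}(e_l)>0$ for all $l\ge1$ when $L$ is large. Using Lemma 1(ii), append moves with steps $\sigma_1e_1,\dots,\sigma_Le_L$. All $g_l$ vanish on $C$, so choosing the $\sigma_l>0$ successively small enough preserves $C$-safety at each addition. The last functional vanishes on $V$.

(ii) Let $\varphi_1$ be the first functional of $\mathcal B$, and let $y_1,\dots,y_n$ be its vertices after $y_0$. Then $\varphi_1$ is positive on these vertices and on $y_n+C$. Let $Y$ be spanned by $V$, $d$ and these vertices. For $\eta>0$, let $e$ maximize $g:=(\psi+\eta\varphi_1)|_Y$ on $\{y\in Y:q_1(y)\le1\}$.

Since $\psi(d)>0$, we have $\psi(e)>0$ for small $\eta$. Insert the step $\sigma e$, for any $\sigma>0$, with the functional from Lemma 1(ii). On every displacement that must be tested, $\psi$ equals $\sigma\psi(e)>0$, while the inserted functional agrees with a positive multiple of $\varphi_1$. □

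We can now construct the divergent runs.

**Theorem 4** *Let $X$ be an infinite dimensional real Banach space with a non-Hilbertian family of costs. Let the parameters satisfy (6), and let $\mathcal D=X$.*

(i) *There are a convex Lipschitz $F\succeq0$ vanishing at some point, and an unbounded egalitarian run with $F(x^k)\to0$.*

(ii) *Let $K\subset\mathbb R^d$ be nonempty, compact and connected. There are an injective affine map $A:\mathbb R^d\to X$, a convex, Lipschitz and coercive $F\succeq0$, and a relatively compact egalitarian run whose cluster set is $A(K)$. Each $f_i$ vanishes exactly on $\operatorname{conv}A(K)$.*

*Proof* **Step 1 (An infinite chain)** We proceed in stages $s=1,2,\dots$. At stage $s$, choose a finite dimensional $V_s\supset V_0$ on which the last functional $\psi$ constructed so far vanishes. At the first stage, take $\psi=0$. Let $T_s\subset V_s$ be given by Proposition 4. Choose $u_s\in T_s$ and a compact set $C_s$ with $0\in C_s\subset T_s$. These choices are specified in Steps 2 and 3.

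Apply Proposition 4 with tolerance $\rho_s/3$, where $\rho_1=1$ and the later $\rho_s$ are defined below. If $s>1$, join the last existing move to the new chain by Lemma 4(ii). Then apply Lemma 4(i). Make each transition of total norm at most $\rho_s/3$.

Call the resulting $C_s$-safe chain the $s$th *piece*. Consecutive pieces share one move. If $z_s$ is the last vertex reached at stage $s$, with $z_0=0$, then

$$z_s=z_{s-1}+u_s+r_s,\qquad\|r_s\|\le\rho_s,\tag{14}$$

and all vertices added at this stage lie within $\rho_s$ of $z_{s-1}+[0,u_s]$.

Let $\nu_s>0$ be a lower bound for all the strict inequalities that make this piece a $C_s$-safe chain. Define

$$\rho_{s+1}:=\min\{\rho_s/2,\ \nu_s/(4\beta)\}.$$

Put $\bar z_s:=u_1+\dots+u_s$, and let $Z_s$ be the common kernel of all functionals in the first $s$ pieces. Our choices will ensure that

$$[\bar z_{l-1},\bar z_l]\subset\bar z_s+C_s+Z_s\qquad\text{for all }l>s.\tag{15}$$

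By (14) and (15), every vertex added after stage $s$ lies within $\sum_{l>s}\rho_l\le2\rho_{s+1}$ of $z_s+C_s+Z_s$. If move $j$ belongs to piece $s$ and is not its last move, it follows that

$$\varphi_j(y_k-y_j)\ge\nu_s-2\beta\rho_{s+1}\ge\nu_s/2\qquad\text{for all }k>j.$$

Every move is of this kind for some $s$, so (8) holds. Finally,

$$z_s-\bar z_s\longrightarrow z:=\sum_{s\ge1}r_s.\tag{16}$$

**Step 2 (Prescribed cluster set)** Use at all stages the same $V\supset V_0$, of dimension $d+4$, and the same $T$. Since $\dim T\ge d$, we may identify $K$ with an affine copy in $T$ containing $0$.

In a connected metric space, any two points can be joined by a finite sequence with arbitrarily small consecutive distances. By visiting finer and finer finite nets of $K$ in this way, we obtain points $\bar z_s\in K$ such that $\bar z_0=0$, $u_s:=\bar z_s-\bar z_{s-1}\to0$, and every point of $K$ is a cluster point of $\{\bar z_s\}$. Let $C_s$ be the closed ball of $T$ with center $0$ and radius $\operatorname{diam}K$. Then (15) holds.

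The part of the polygonal line added at stage $s$ lies within $\|u_s\|+\rho_s$ of $z_{s-1}$. By (16), every sequence that follows this line in order and visits all vertices is relatively compact, with cluster set $z+K$. Proposition 3, with $S=z+\operatorname{conv}K$, proves (ii).

**Step 3 (Unbounded run)** Put $Z_0:=X$. Before stage $2r-1$, choose a five-dimensional subspace $U_r\subset Z_{2r-2}$. For stages $2r-1$ and $2r$, use the space $V_0+U_r$, on which the last existing functional vanishes. The associated subspace $T$ has codimension at most four, so $T\cap U_r$ contains a vector $e_r$ of norm $r$. Set

$$u_{2r-1}:=e_r,\qquad u_{2r}:=-e_r,\qquad C_{2r-1}=C_{2r}:=[-e_r,e_r].$$

Then $\bar z_{2r-1}=e_r$ and $\bar z_{2r}=0$. Condition (15) holds because $e_{r'}\in Z_{2r}\subset Z_{2r-1}$ for $r'>r$.

By (16), $z_{2r}\to z$ and $\|z_{2r-1}\|\to\infty$. Proposition 3 proves (i). □

**Remark 1** In both parts, $F(x^k)\succ0$ while $F$ vanishes somewhere. No iterate is therefore weakly Pareto or, by convexity, Pareto critical, and the stopping rule of [4] would never be triggered. In (ii), the run remains egalitarian when $\mathcal D$ is replaced by its closed convex hull. Thus divergence can occur in a norm compact convex set of alternatives.

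### 4.3 The characterization

**Theorem 5** *Let $q_1,\dots,q_m$ be costs on an infinite dimensional real Banach space, and fix parameters satisfying (6). The following statements are equivalent.*

(a) *The costs are multiples of one inner product norm.*

(b) *For every closed convex $\mathcal D$ and continuous convex $F$, every run of Algorithm 1 with $E\ne\emptyset$ converges weakly.*

(c) *For $\mathcal D=X$ and every convex Lipschitz $F$ whose components have a common minimizer, every egalitarian run is bounded.*

(d) *For $\mathcal D=X$ and every convex, Lipschitz and coercive $F$ whose components have a common minimizer, every egalitarian run converges weakly.*

(e) *There is a constant $M$ such that, for every finite dimensional subspace $\mathcal D$, every convex Lipschitz $F$ and every common minimizer $z\in\mathcal D$ of its components, all egalitarian runs in $\mathcal D$ satisfy*

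$$\|x^k-z\|\le M\|x^0-z\|,\qquad k\ge0.$$

*Proof* Theorem 3 and (2) show that (a) implies the other statements.

Suppose that (a) fails. Theorem 4(i) contradicts (b) and (c). Theorem 4(ii), with $K=[0,1]$, contradicts (d), since a weakly convergent sequence has at most one cluster point.

For (e), take the unbounded run of Theorem 4(i) and a zero $z$ of $F$. Given $M$, choose $k$ with $\|x^k-z\|>M\|x^0-z\|$, and let $\mathcal D$ be spanned by $z,x^0,\dots,x^k$. These iterates still satisfy (7) on $\mathcal D$. They can be continued to an egalitarian run there, because the functions minimized in (7) are continuous and coercive. Hence (e) fails. □

**Example 1** On $\ell^2$, let $q_1(d)^2=\|d\|^2$ and $q_2(d)^2=\|d\|^2+\eta d_1^2$, with any $\eta>0$. The scalar method of either agent converges weakly on every continuous convex problem with a minimizer. Nevertheless, both conclusions of Theorem 4 hold for the group, whose egalitarian run is uniquely determined by its starting point.

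We record the scalar case separately. Let $J:=\partial(\frac12\|\cdot\|^2)$ be the duality map.

**Corollary 1** *Let $X$ be an infinite dimensional real Banach space, and let $0<\lambda_k\le\bar\lambda$. Each of the following properties holds if and only if the norm of $X$ comes from an inner product.*

(i) *For every convex Lipschitz $f$ having a minimizer, every sequence satisfying*

$$x^{k+1}\in\operatorname*{argmin}_{x\in X}\Big\{f(x)+\frac{\lambda_k}{2}\|x-x^k\|^2\Big\}$$

*converges weakly.*

(ii) *For every convex Lipschitz $f$ having a minimizer, every Lipschitz curve $x:[0,\infty)\to X$ that is differentiable almost everywhere and satisfies $0\in J(x'(t))+\partial f(x(t))$ almost everywhere converges weakly as $t\to\infty$.*

*Proof* Item (i) follows from Theorem 5 with $m=1$. In a Hilbert space, (ii) is a case of Bruck's theorem [9]: subgradient trajectories of a proper lower semicontinuous convex function with a minimizer converge weakly.

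If the norm is not Hilbertian, take the chain from the proof of Theorem 4(i), and the function $f$ and slopes $s_j$ from Proposition 3. Traverse the $j$th segment with velocity $s_jd_j/\|d_j\|$. The speeds are bounded, and the total time is $\sum_k\alpha_k=\infty$. On that segment, $s_j\varphi_j\in J(x'(t))$, while $-s_j\varphi_j\in\partial f(x(t))$ by (9). This is an unbounded solution. □

## 5 Final remarks

In infinite dimensions, the common Hilbert norm in the theorem of Bonnel et al. is necessary within the class of costs considered here. If one agent has a cost that is asymmetric or not quadratic, or if two agents have non-proportional costs, then some convex problem has a divergent sequence of unanimously worthwhile steps.

Our divergence results do not concern a fixed space $\mathbb R^n$, which is the setting of [4]. Their finite dimensional content is Theorem 5(e): outside the Hilbertian case, the Fejér bound has no substitute that is uniform over finite dimensional subspaces.

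The objectives we construct depend on the costs and on the prescribed parameters. Theorem 5 also concerns all runs and the egalitarian rule, and other selection rules may behave better. For instance, if $q_1$ is an inner product norm and the group always minimizes $G_1^k$ on $\Omega_k$, the projection argument of Theorem 3 still applies.

Finally, our costs depend only on the displacement. State-dependent costs include the Bregman distances, for which positive results are known [10], so their classification must be different. We have not addressed it here.
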